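# On the number of Newton systems needed for second-order cone optimization at high accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The iteration bounds of interior-point methods for a second-order cone optimization (SOCO) problem with $N$ cones are independent of the dimensions of the cones and grow like $\log\frac1\epsilon$. We determine how far the dependence on $\epsilon$ can be improved in a dimension-free bound. We consider deterministic methods that start on the central path and reach the constraints only by solving Newton systems exactly, and we count only these systems. For $N\ge2$ and $\log\frac1\epsilon\ge3^{10}N^2$, we show that every such method needs $\Omega(N\log\log\frac1\epsilon)$ systems on some problem, and we give a method that uses $O(N^4\log\log\frac1\epsilon)$ systems on every problem. Neither nondegeneracy nor strict complementarity is assumed.

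## 1. INTRODUCTION

The complexity of an interior-point method (IPM) is usually measured by the number of Newton systems that it solves. For SOCO this number can be bounded in terms of the number $N$ of cones, however large their dimensions are. Short-step methods reach a duality gap $\epsilon$ in $O(\sqrt N\log\frac N\epsilon)$ iterations ([12, 14]). For large-update methods, Peng et al. ([15]) and Bai et al. ([3]) proved the bound $O(\sqrt N\log N\log\frac N\epsilon)$. Choi and Lee ([8]) used a kernel function with an exponential barrier term and obtained
$$O\Big(q\sqrt N(\log N)^{\frac{q+1}{q}}\log\frac N\epsilon\Big),\qquad q\ge1 .$$

All these bounds contain the factor $\log\frac1\epsilon$. If the total dimension $n$ may enter the count, this factor is unnecessary, because $n$ Newton systems determine the whole problem. We ask whether it is necessary in a dimension-free bound.

Doubly logarithmic bounds are known in special cases. Ye ([20]) obtained one for minimizing a quadratic function over a ball, and Belloni and Freund ([4]) obtained one for projecting onto a second-order feasibility cone. Both search for a single multiplier. Renegar proved doubly logarithmic arithmetic bounds for zeros of polynomials, including a lower bound ([16]), and for real algebraic formulae, with constants exponential in the dimension ([17]). Problems with a fixed number of quadratic constraints can be solved in time polynomial in the input size and in $\log\frac1\epsilon$ ([5]). The lower bounds for IPMs in [2, 9, 18] concern particular classes of methods for linear optimization. We know of no dimension-free bound for general SOCO that grows more slowly than $\log\frac1\epsilon$.

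Our aim is to find the best possible dependence on $\epsilon$. Let $Q(N,\epsilon)$ be the least number of Newton systems that suffices, in all dimensions, for a deterministic method with a central start (Definition 1.1). We prove that
$$\frac N7\log\log\frac1\epsilon\ \le\ Q(N,\epsilon)\ \le\ CN^4\log\log\frac1\epsilon
\qquad\text{if } N\ge2,\ \ \log\frac1\epsilon\ge3^{10}N^2 .$$
So for each fixed $N\ge2$, the factor $\log\frac1\epsilon$ in the bound of [8] can be replaced by $\log\log\frac1\epsilon$ if the method is changed, and by nothing of smaller order.

The upper bound is a statement about Newton systems, and not about running time. Our algorithm also handles $(N\log\frac N\epsilon)^{O(N)}$ convex sets in dimension $2N$, and this work is not counted. Its bound is smaller than the short-step bound only when $\log\frac1\epsilon$ is large compared with $N^{7/2}\log N$. We do not determine the optimal power of $N$.

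Several ideas come from earlier work. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin ([13]). Least-squares problems with one scalar weight per cone were used by Chin et al. ([7]). Querying a balanced point of a list of candidates resembles the fixed-point algorithm of Chen et al. ([6]), and our balancing combines arguments of Forster ([10]) and of Kiefer and Wolfowitz ([11]). Treating separated scales in turn is in the spirit of Vavasis and Ye ([19]).

We now fix the setting. Let $K=K^1\times\cdots\times K^N\subset\mathbb R^n$, where
$$K^j=\{x^j\in\mathbb R^{n_j}: x^j_1\ge\|x^j_{2:n_j}\|\}.$$
The eigenvalues of $x^j$ are $x_1^j\pm\|x^j_{2:n_j}\|$. The vector $e$ has blocks $e^j=(1,0,\dots,0)^T$. The primal and dual problems are
$$\text{SOCO}\quad \min\{c^Tx: Ax=b,\ x\in K\},\qquad\quad \text{SOCD}\quad\max\{b^Ty: A^Ty+s=c,\ s\in K\},$$
where $A$ has full row rank. Since $s$ determines $y$, we omit $y$ from now on.

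We assume that a strictly feasible pair $(x^0,s^0)$ is given. After the Nesterov–Todd scaling ([14]) we have $x^0=s^0=v$. Let $\chi\ge1$ be such that all eigenvalues of $v$ lie in $[1/\chi,\chi]$. The start is *central* if $v=e$. With $L=\ker A$, an *$\epsilon$-solution* is a pair satisfying
$$x\in(v+L)\cap K,\qquad s\in(v+L^\perp)\cap K,\qquad x^Ts\le\epsilon .$$
For every $\mu>0$ there is a $\mu$-center ([1, 14]), that is, a strictly feasible pair with
$$(x^j)^Ts^j=\mu,\qquad s^j=h_j\,(x^j_1,-x^j_{2:n_j})\ \text{ for some }h_j>0,\qquad j=1,\dots,N. \tag{1.1}$$

A *Newton system* is a system
$$\Delta x\in L,\qquad \Delta s\in L^\perp,\qquad H\Delta x+\Delta s=r, \tag{1.2}$$
where $u^THu>0$ for all $u\neq0$. It has a unique solution. The search directions of [3, 8, 15] are of this form.

**Definition 1.1.** A *Newton-type method* knows $K$, $v$ and $\epsilon$, but not $L$. It repeatedly chooses $(H,r)$ and receives the exact solution of (1.2), and finally it outputs a pair $(x,s)$. All its choices are arbitrary deterministic functions of the information received. We denote by $Q(N,\epsilon)$ the least number such that, for all $n_1,\dots,n_N$, some Newton-type method finds an $\epsilon$-solution of every problem with $v=e$ using at most this many systems.

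For $N=1$ and $v=e$, (1.1) shows that the single system with $H=I$ and $r=e$ determines every center. Thus the question begins at $N=2$.

Throughout, $\log$ is the natural logarithm, and $C$ denotes absolute constants that may differ from place to place.

## 2. HARD PROBLEMS AND A LOWER BOUND

We first build a chain of variables for two cones, in which each Newton system reveals only one further variable. Then we link $\lfloor N/2\rfloor$ such chains.

**2.1. A chain for two cones.** Fix $k\ge3$. Given $\theta_0,\dots,\theta_k\in[0,1]$ and $\sigma_0,\dots,\sigma_k\in[-1,1]$, define a symmetric tridiagonal matrix $T(\theta)$, indexed by $0,\dots,k$, by
$$T_{ii}(\theta)=4+\sigma_i(\theta-\theta_i),\qquad T_{i,i+1}(\theta)=\theta-\theta_i,\qquad 0\le\theta\le1 .$$
By Gershgorin's theorem, $T(\theta)\succeq I$, and $T'=T(1)-T(0)$ has norm at most $3$. Let
$$g(\theta)=\min\{y^TT(\theta)y: y_0=1\},$$
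and let $y(\theta)$ be the minimizer. Then $1\le\|y(\theta)\|^2\le g(\theta)\le5$ and $g'=y^TT'y$. Differentiating the optimality condition gives $\|y'\|\le\|T'y\|$. Hence $|g''|\le2\|T'y\|^2\le90$.

Eliminating the variables from the end gives $y_{i+1}(\theta)=-(\theta-\theta_i)y_i(\theta)/s_i$, where $s_i\in[1,5]$ is a Schur complement. Therefore
$$|y_i(\theta)|\ge\prod_{j<i}\frac{|\theta-\theta_j|}{5}. \tag{2.1}$$

At $\theta=\theta_i$ the entries of $y(\theta)$ after the $i$-th vanish, and $T_{ii}=4$. So
$$g'(\theta_i)=c_i+\sigma_iy_i(\theta_i)^2,$$
where $c_i$ and $y(\theta_i)$ depend only on $\theta_0,\dots,\theta_i$ and $\sigma_0,\dots,\sigma_{i-1}$. We choose
$$(\theta_0,\sigma_0)=(0,\tfrac14),\quad(\theta_1,\sigma_1)=(1,0),\quad(\theta_k,\sigma_k)=(0,0),\quad
\sigma_i=\begin{cases}1,&c_i\ge0,\\-1,&c_i<0,\end{cases}\quad 2\le i<k. \tag{2.2}$$
The numbers $\theta_2,\dots,\theta_{k-1}$ remain arbitrary. Put $\lambda=60^{-2\cdot3^k}$.

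**Lemma 2.1.** *Under (2.2), there is $\theta^*\in(0,1)$ with $g'(\theta^*)=0$ and $y_k(\theta^*)^2\ge3600\lambda$.*

*Proof.* We have $y(0)=(1,0,\dots,0)^T$ and $y(1)=(1,-\frac14,0,\dots,0)^T$. Hence $g'(0)=\frac14$ and $g'(1)=-\frac14$, so $g'$ has a zero $\theta^*\in(0,1)$. Moreover $|g'(\theta_i)|\ge y_i(\theta_i)^2/4$ for all $i<k$. Thus
$$d_i:=|\theta^*-\theta_i|\ge y_i(\theta_i)^2/360 .$$

Let $\pi_i=\prod_{j<i}(d_j/10)$, with $\pi_0=1$. If $d_i\le d_j/2$ for all $j<i$, then $|\theta_i-\theta_j|\ge d_j/2$, and (2.1) gives $|y_i(\theta_i)|\ge\pi_i$. Otherwise $d_i>d_j/2\ge\pi_i$ for some $j<i$. In both cases $d_i\ge\pi_i^2/360$, which means $\pi_{i+1}/60\ge(\pi_i/60)^3$. By (2.1), $|y_k(\theta^*)|\ge\pi_k\ge60\cdot60^{-3^k}$. $\square$

Let $E=\{y: y^TT(0)y\le1,\ y^TT(1)y\le1\}$, which is contained in the unit ball, and define
$$V(t)=\max\{y_0: y\in E,\ |y_k|\le t\},\qquad 0\le t\le1 .$$

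**Lemma 2.2.** *Under (2.2), $V(1)-V(0)\ge120\lambda$, and*
$$V(\lambda t)-V(\lambda t')\ge\lambda^2(t-t')\qquad\text{for }0\le t'\le t\le1 .$$

*Proof.* Write $y^*=y(\theta^*)$ and $g^*=g(\theta^*)$. Since $g'(\theta^*)=0$, both quadratic forms defining $E$ equal $g^*$ at $y^*$. So $V(1)\ge(g^*)^{-1/2}$.

If $y\in E$, $y_0>0$ and $y_k=0$, then
$$y_0^{-2}\ge(y/y_0)^TT(\theta^*)(y/y_0)\ge g^*+\|y/y_0-y^*\|^2\ge g^*+3600\lambda .$$
As $g^*+3600\lambda\le6$, it follows that $V(1)-V(0)\ge3600\lambda/(2\cdot6^{3/2})\ge120\lambda$.

Replacing $y_k$ by $0$ changes each of the two norms defining $E$ by at most $\sqrt5|y_k|$. Hence $V(t)\le(1+\sqrt5t)V(0)\le V(0)+3t$, and $V(1)-V(\lambda)\ge\lambda$. Since $V$ is concave, its slope on $[0,\lambda]$ is at least $\lambda$. $\square$

**2.2. Linking the chains.** The matrices $H$ in the next theorem may be dense and nonsymmetric.

**Theorem 2.3.** *Let $N\ge2$, $k\ge3$, $n_j\ge3N(k+1)$ for all $j$, and $\epsilon\le\exp(-3^{k+2}N)$. For every Newton-type method that solves at most $\lfloor N/2\rfloor(k-2)$ systems, there is a problem with $v=e$ for which its output is not an $\epsilon$-solution.*

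*Proof.* Let $p=\lfloor N/2\rfloor$. We may assume that exactly $p(k-2)$ systems are solved.

*The problems.* For $l=1,\dots,p$ we shall choose a chain $T^l$ satisfying (2.2), with associated $E_l$ and $V_l$. Let
$$T^l(1)=(U^l)^TU^l,\qquad T^l(0)=(\tilde U^l)^T\tilde U^l$$
be the Cholesky factorizations. The factors are upper bidiagonal, and their $i$-th rows depend only on the parameters with index at most $i$.

We shall also choose orthonormal vectors $f^l_0,\dots,f^l_k$ supported in block $2l-1$ and $\tilde f^l_0,\dots,\tilde f^l_k$ supported in block $2l$, all orthogonal to $e$. We call them *hidden vectors*. The subspace $L$ consists of the vectors
$$-y^1_0\,e+\sum_{l=1}^p\sum_{i=0}^k\Big((U^ly^l)_if^l_i+(\tilde U^ly^l)_i\tilde f^l_i\Big),\qquad\text{where } y^l_k=\lambda y^{l+1}_0\ \text{ for } l<p. \tag{2.3}$$

*The answers.* We fix the data in steps $(l,i)$, in lexicographic order. The two hidden vectors of a step are always taken orthogonal to all earlier hidden vectors and to all earlier answers $\Delta s$. The steps with $i\in\{0,1,k\}$ use the parameters in (2.2). Each step with $2\le i<k$ answers one system $(H,r)$, as follows. We drop the superscript $l$.

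Take $f_i$ and $\tilde f_i$ orthogonal also to $r$, to $He$, and to $Hf$ for every hidden vector $f$ of an earlier step. Take $\tilde f_i$ orthogonal to $Hf_i$ and $H^Tf_i$ as well. Put
$$h=f_i^THf_i,\qquad\tilde h=\tilde f_i^TH\tilde f_i,\qquad\theta_i=\frac h{h+\tilde h},$$
and choose $\sigma_i$ by (2.2). Let $L'$ be the subspace of vectors (2.3) in which all variables after $y^l_i$ vanish. It is now determined. Answer with the unique $\Delta x\in L'$ for which $\Delta s:=r-H\Delta x$ is orthogonal to $L'$.

The last step $(p,k)$ is made after the method has output $(x,s)$, and there we also require $f^p_k\perp x$. Each hidden vector is subject to at most $4p(k+1)+4$ linear conditions in a space of dimension $n_j-1>4p(k+1)+4$. So all these choices are possible.

*The answers are correct for the final $L$.* Let $y_i$ be the value of the variable $y^l_i$ in the answer $\Delta x$ of step $(l,i)$. The orthogonality conditions give
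$$f_i^T\Delta s=-hU_{ii}y_i,\qquad\tilde f_i^T\Delta s=-\tilde h\tilde U_{ii}y_i .$$
Every vector of $L$ is the sum of a vector of $L'$, a combination of later hidden vectors, and a multiple of $U_{i,i+1}f_i+\tilde U_{i,i+1}\tilde f_i$. The first two are orthogonal to $\Delta s$ by construction. For the third,
$$(U_{i,i+1}f_i+\tilde U_{i,i+1}\tilde f_i)^T\Delta s=-y_i\big(h(1-\theta_i)-\tilde h\theta_i\big)=0 .$$
Hence $\Delta s\in L^\perp$.

*The gap.* Suppose that the output is feasible. Since $f^p_k\perp x-e$, the representation (2.3) of $x-e$ has $y^p_k=0$.

Let $\alpha_l$ be the largest value of $y^l_0$ over all linked vectors $y^l\in E_l,\dots,y^p\in E_p$. Let $\alpha_l'$ be the same maximum with the additional condition $y^p_k=0$. In both cases the attainable values of $y_0^l$ form a symmetric interval. Therefore
$$\alpha_p=V_p(1),\quad\alpha'_p=V_p(0),\qquad\alpha_l=V_l(\lambda\alpha_{l+1}),\quad\alpha'_l=V_l(\lambda\alpha'_{l+1}),$$
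and Lemma 2.2 gives $\alpha_1-\alpha_1'\ge120\lambda^{2p-1}$.

The sum of $e$ and the vector (2.3) lies in $K$ exactly when $y^1_0<1$ and $y^l/(1-y^1_0)\in E_l$ for all $l$. Its inner product with $e$ is $N(1-y_0^1)$. So some feasible $x^*$ has $e^Tx^*=N/(1+\alpha_1)$, whereas $e^Tx\ge N/(1+\alpha_1')$. Consequently
$$x^Ts\ge(x-x^*)^Ts=(x-x^*)^Te\ge\frac N4(\alpha_1-\alpha'_1)>\lambda^{2p}\ge\epsilon,$$
where the last inequality uses $4p\log60<9N$. $\square$

## 3. A REDUCED SYSTEM AND ITS LINEARIZATION

From now on $v$ is any strictly feasible start and $0<\epsilon\le1$. We put
$$\mu=\frac\epsilon{4N},\qquad R=\frac{12N^2\chi^3}{\epsilon}.$$
We shall replace SOCO by a monotone equation in $2N$ positive variables. Products and quotients of vectors are taken componentwise.

Enlarge each cone by two coordinates $x^j_+,x^j_-$, in which $v$ is zero. Let $\hat L$ be the direct sum of $L$ and the span of the coordinates $x^j_+$. Then $\hat L^\perp$ is the direct sum of $L^\perp$ and the span of the coordinates $x_-^j$. Deleting the new coordinates from a feasible pair preserves feasibility and the gap, so it suffices to solve the enlarged problem.

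In each block we use the orthonormal coordinates
$$x_a=\frac{x_1}{\sqrt2}+\frac{x_++x_-}2,\qquad x_b=\frac{x_1}{\sqrt2}-\frac{x_++x_-}2,\qquad x_c=\Big(x_{2:n_j},\frac{x_+-x_-}{\sqrt2}\Big).$$
In these coordinates the cone is $\{x_a,x_b\ge0,\ 2x_ax_b\ge\|x_c\|^2\}$.

**Lemma 3.1.** *Let $t\ge1$ and $h_1,\dots,h_N\in[1/t,t]$. For any $a,b,g$, the system*
$$\Delta x\in\hat L,\quad\Delta s\in\hat L^\perp,\quad\Delta x^j_a=a_j,\quad\Delta s^j_b=b_j,\quad h_j\Delta x^j_c+\Delta s^j_c=g^j\quad(j=1,\dots,N) \tag{3.1}$$
*has a unique solution, and $\|\Delta x\|+\|\Delta s\|\le Ct^2(\|a\|+\|b\|+\|g\|)$.*

*Proof.* The system is square, so it is enough to prove the estimate. Subtract $2a_j$ from $\Delta x^j_+$ and add $2b_j$ to $\Delta s^j_-$. This reduces the system to the case $a=b=0$ and changes $g$ by at most $Ct(\|a\|+\|b\|)$.

In that case $0=\Delta x^T\Delta s=\Delta x_c^T\Delta s_c$, so
$$\sum_j\big(h_j\|\Delta x_c^j\|^2+h_j^{-1}\|\Delta s^j_c\|^2\big)=\sum_jh_j^{-1}\|g^j\|^2 .$$
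Finally, $|\Delta x^j_b|=|\Delta x^j_+|\le\sqrt2\|\Delta x^j_c\|$ and $|\Delta s^j_a|=|\Delta s^j_-|\le\sqrt2\|\Delta s^j_c\|$. $\square$

For a positive $z\in\mathbb R^{2N}$, apply Lemma 3.1 with
$$h_j=z_{N+j}/z_j,\qquad a_j=z_j-v_a^j,\qquad b_j=z_{N+j}-v^j_b,\qquad g^j=-(1+h_j)v^j_c .$$
The pair $x(z)=v+\Delta x$, $s(z)=v+\Delta s$ then has the form
$$x^j=\big(z_j,\ G_{N+j}+\tfrac12z_j\|w^j\|^2,\ z_jw^j\big),\qquad s^j=\big(G_j+\tfrac12z_{N+j}\|w^j\|^2,\ z_{N+j},\ -z_{N+j}w^j\big). \tag{3.2}$$
This defines smooth functions $G(z)\in\mathbb R^{2N}$ and $w^1(z),\dots,w^N(z)$. We set
$$F(z)=G(z)-\mu z^{-1},\qquad w^{N+i}(z)=\sqrt\mu/z_i\quad(i=1,\dots,2N),\qquad w=(w^1,\dots,w^{3N}).$$
An *evaluation* at $z$ is the computation of $x,s,F,w$ and their first derivatives at $z$.

**Proposition 3.2.**

*(i) An evaluation requires at most $2N+1$ Newton systems, all with the same matrix $H$.*

*(ii) $F$ has a zero $z^*\in[1/R,R]^{2N}$, and $\|F'(z)\|\le R^C$ on $[1/(2R),2R]^{2N}$.*

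*(iii) If $|z_iF_i(z)|\le\mu$ for all $i$, then $(x(z),s(z))$ is an $\epsilon$-solution.*

*Proof.* (i) The derivative of $(x(z),s(z))$ in a direction $u$ solves (3.1) with $a_j=u_j$, $b_j=u_{N+j}$ and $g^j=-(h_j'(z)u)\,x^j_c(z)$.

A solution of (3.1) solves the enlarged Newton system with $H=\operatorname{diag}(h_jI)$ for some $r$ with $r_c=g$. In the new coordinates that system is trivial. In the old coordinates, the right-hand sides that occur are combinations of

- the $N$ vectors $e^j$, each placed in its own block;
- the vector with blocks $(1+h_j)(0,v^j_{2:n_j})$;
- for the derivatives, the $N$ vectors $(0,x^j_{2:n_j}(z))$, each placed in its own block.

Once these systems are solved, the $2N$ conditions on $\Delta x_a$ and $\Delta s_b$ determine $r_a$ and $r_b$, by Lemma 3.1.

(ii) Let $(x,s)$ be the $2\mu$-center of the enlarged problem. By (1.1), $(s^j_a,s^j_b,s^j_c)=h_j(x^j_b,x^j_a,-x^j_c)$. So this pair has the form (3.2) with $z^*=(x_a,s_b)$, and $z^*_jG_j=z^*_{N+j}G_{N+j}$. These two numbers add up to $(x^j)^Ts^j=2\mu$. Hence $F(z^*)=0$.

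From $v^Tx+v^Ts=x^Ts+\|v\|^2\le2N\chi^2$ we get $x^j_1,s^j_1\le2N\chi^3$. So all $z^*_i$ and $G_i(z^*)$ are at most $3N\chi^3$, and $z_i^*=\mu/G_i(z^*)\ge1/R$. The bound on $F'$ follows from (3.2) and Lemma 3.1 with $t=4R^2$, applied first to the pair and then to its derivative.

(iii) We have $0\le z_iG_i(z)\le2\mu$. By (3.2), both vectors lie in the cone and $x^Ts=z^TG(z)\le4N\mu=\epsilon$. $\square$

Define symmetric bilinear forms
$$\beta_j(z,y)=\tfrac12(z_jy_{N+j}+y_jz_{N+j})\quad(j\le N),\qquad\beta_{N+i}(z,y)=z_iy_i\quad(i\le2N),$$
and write $F_z(y)=F(z)+F'(z)(y-z)$ for the linearization of $F$ at $z$.

**Lemma 3.3.** *Let $z,y,y'$ be positive, $\Delta=w(z)-w(y')$ and $\dot w=w'(z)(y-z)$. Then, for all $u\in\mathbb R^{2N}$,*
$$(F(z)-F(y'))^T(z-y')=\sum_{j}\beta_j(z,y')\|\Delta^j\|^2,\qquad u^TF'(z)u=\sum_j\beta_j(z,z)\|(w'(z)u)^j\|^2, \tag{3.3}$$
$$(F_z(y)-F(y'))^T(y-y')=\sum_j\Big(\beta_j(y,y')\|\Delta^j\|^2+2\beta_j(z,y')(\Delta^j)^T\dot w^j+\beta_j(z,z)\|\dot w^j\|^2\Big), \tag{3.4}$$
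*where the sums run over $j=1,\dots,3N$.*

*Proof.* By (3.2),
$$x^j(z)^Ts^j(y')=z_jG_j(y')+y'_{N+j}G_{N+j}(z)+\tfrac12z_jy'_{N+j}\|\Delta^j\|^2 .$$
Substitute this formula in $(x(z)-x(y'))^T(s(z)-s(y'))=0$. The result is the first identity of (3.3) for $G$, with the sum over $j\le N$. The term $-\mu z^{-1}$ contributes the summands with $j>N$.

The second identity follows by letting $y'=z+tu$ and $t\to0$. To obtain (3.4), add the first identity, its derivative with respect to $z$ in the direction $u=y-z$, and the second identity. $\square$

The next lemma shows that one evaluation confines $z^*$ to a known closed convex set.

**Lemma 3.4.** *Let $z>0$, and let $Y(z)$ be the set of $y\in\mathbb R^{2N}$ such that*
$$F_z(z')^T(y-z')\le\sum_j\big(\beta_j(z^2/z',y)-\beta_j(z,z)\big)\,\|(w'(z)(z'-z))^j\|^2\quad\text{for all }z'>0. \tag{3.5}$$
*Then $z^*\in Y(z)$.*

*Proof.* Apply (3.4) with $(z',z^*)$ in place of $(y,y')$, and minimize each summand over $\Delta^j$. This gives
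$$F_z(z')^T(z'-z^*)\ge\sum_j\Big(\beta_j(z,z)-\frac{\beta_j(z,z^*)^2}{\beta_j(z',z^*)}\Big)\|\dot w^j\|^2 .$$
By the Cauchy–Schwarz inequality, $\beta_j(z,z^*)^2\le\beta_j(z',z^*)\beta_j(z^2/z',z^*)$. $\square$

For a positive center $\bar z$ we write
$$|u|=\|u/\bar z\|_\infty,\qquad B(\delta)=\{z:|z-\bar z|\le\delta\},$$
$$\|w\|_*^2=\sum_j\beta_j(\bar z,\bar z)\|w^j\|^2,\qquad d(y,z)=\|w(y)-w(z)\|_* .$$
For $z,y\in B(\delta)$ with $\delta\le1$ we have
$$|\beta_j(z,y)-\beta_j(\bar z,\bar z)|\le3\delta\beta_j(\bar z,\bar z). \tag{3.6}$$
The following estimates contain no condition number.

**Lemma 3.5.** *If $\delta\le1/27$ and $z,y,y'\in B(\delta)$, then*
$$\tfrac12d(y,z)\le\|w'(z)(y-z)\|_*\le2d(y,z), \tag{3.7}$$
$$|(F(y)-F_z(y))^T(y-y')|\le C\sqrt\delta\,\big(d(y,z)^2+d(y',z)^2\big). \tag{3.8}$$

*Proof.* With the notation of Lemma 3.3, (3.4) and (3.6) give
$$\big|(F_z(y)-F(y'))^T(y-y')-\|\Delta+\dot w\|_*^2\big|\le3\delta(\|\Delta\|_*+\|\dot w\|_*)^2. \tag{3.9}$$
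The case $y'=y$ reads $\|w(z)-w(y)+\dot w\|_*\le\sqrt{3\delta}\,(d(y,z)+\|\dot w\|_*)$. Since $\sqrt{3\delta}\le\frac13$, this proves (3.7), and also
$$\|w(z)-w(y)+\dot w\|_*\le6\sqrt\delta\,d(y,z).$$

So, for any $y'$, the number $\|\Delta+\dot w\|_*^2$ differs from $d(y,y')^2$ by at most $6\sqrt\delta\,d(y,z)\,(3d(y,z)+2d(y',z))$. By (3.3) and (3.6), $(F(y)-F(y'))^T(y-y')$ differs from $d(y,y')^2$ by at most $3\delta\,d(y,y')^2$. These two facts and (3.9) give (3.8). $\square$

## 4. ALGORITHM AND ITS COMPLEXITY ANALYSIS

The algorithm keeps a family $\mathcal P$ of small convex sets, one of which contains $z^*$. An *outer iteration* chooses a center $\bar z$ and a list of radii. Its *inner iterations* are Newton steps for $F$, restricted to larger and larger boxes around $\bar z$. The last point obtained is used to cut the sets in $\mathcal P$.

Let $M=2N+1$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^M$. Two absolute constants, a small $\rho\in(0,\frac1{100})$ and a large $C_1$, will be fixed in Proposition 4.2. Let $k_0$ be the least integer with $(\rho/2)^{k_0}\le(\rho/(150M^3))^{16}$, and put
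$$\kappa=\frac\rho{25M},\qquad\delta_*=(\rho/2)^{k_0},\qquad\delta_{\min}=R^{-C_1},\qquad\eta_j=\exp(-2^j).$$
Since $R\ge M$, we have $\delta_{\min}<\delta_*$ when $C_1$ is large. Let $J$ be the least integer with $\eta_J\le\delta_{\min}^8$.

Initially, $\mathcal P$ consists of the cells of a geometric grid with ratio $1+\kappa$ that covers $[1/R,R]^{2N}$, each intersected with this cube. Every $P\in\mathcal P$ keeps the lower corner $z_P$ of its original cell. Define
$$\hat P=\{(y/z_P,1):y\in P\}\subset[1,1+\kappa]^M,$$
$$\Phi(P)=\sum_{j=1}^J2^{-j}\log\frac{\operatorname{vol}\big(\operatorname{conv}(\hat P\cup-\hat P)+\eta_j\mathbb B\big)}{\operatorname{vol}(\eta_j\mathbb B)} .$$
This function does not increase when $P$ shrinks, and
$$0\le\Phi(P)\le M\big(J+\log(3\sqrt M)\big). \tag{4.1}$$
We measure progress by $\Psi=\sum_{P\in\mathcal P}\exp\Phi(P)$, and we give $P$ the weight $\omega_P=\exp\Phi(P)/\Psi$.

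Lemma 4.1 below supplies the center $\bar z$ and a positive definite matrix $\Sigma$. The radii $\delta_1\ge\dots\ge\delta_m$ are, in this order:

- $k_0$ copies of $\rho/2$;
- those fourth roots of eigenvalues of $\Sigma$ that lie in $(\delta_{\min},\delta_*)$;
- the number $\delta_{\min}$.

Thus $m=O(N)$. Given $z^{(k+1)}$, the restricted Newton step is a point satisfying
$$z^{(k)}\in B(\delta_k),\qquad F_{z^{(k+1)}}(z^{(k)})^T(z^{(k)}-y)\le0\quad\text{for all }y\in B(\delta_k). \tag{4.2}$$
Such a point exists, because (4.2) is a variational inequality for a continuous map on a compact convex set.

> **Algorithm for SOCO**
>
> **Inputs**
> &emsp;an accuracy $\epsilon\in(0,1]$ and a strictly feasible start $v$;
> **begin**
> &emsp;form the initial family $\mathcal P$;
> &emsp;**repeat**
> &emsp;&emsp;determine $\bar z$, $\Sigma$ and the radii $\delta_1,\dots,\delta_m$;
> &emsp;&emsp;$z^{(m+1)}:=\bar z$;
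> &emsp;&emsp;**for** $k=m,m-1,\dots,1$ **do** evaluate at $z^{(k+1)}$ and find $z^{(k)}$ from (4.2);
> &emsp;&emsp;$z:=z^{(1)}$; evaluate at $z$;
> &emsp;&emsp;replace each $P\in\mathcal P$ by $P\cap Y(z)$ and discard the empty sets;
> &emsp;**until** $|z_iF_i(z)|\le\mu$ for all $i$;
> &emsp;output $(x(z),s(z))$ without the added coordinates;
> **end**

**4.1. Determining the center.** We write $\|f\|_\Sigma=(f^T\Sigma f)^{1/2}$, and $\mathbf 1$ for the vector of ones in $\mathbb R^M$.

**Lemma 4.1.** *There are $\bar z\in[1/R,R]^{2N}$, numbers $t_P>0$ and a positive definite matrix $\Sigma$ such that the matrices $D_P=t_P\operatorname{diag}(z_P/\bar z,1)$ have the following properties.*

*(i) $\sum_P\omega_PD_P\zeta_P=\mathbf 1$ for some points $\zeta_P\in\hat P$, and the entries of each $D_P$ are at most $2M$.*

*(ii) $|f^TD_P\zeta|\le M\|f\|_\Sigma$ for all $f\in\mathbb R^M$, $P\in\mathcal P$ and $\zeta\in\hat P$.*

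*(iii) For each $f\in\mathbb R^M$, the sets $P$ satisfying*
$$\max_{\zeta\in\hat P}|f^TD_P\zeta|+\eta_J\|D_Pf\|\ge\|f\|_\Sigma/\sqrt2$$
*have total weight at least $1/(2M)$.*

*Proof.* Let $S_P$ maximize the determinant on $\operatorname{conv}\{\zeta\zeta^T:\zeta\in\hat P+\eta_J\mathbb B\}$. It is positive definite, and its diagonal entries lie in $[0.8,1.6]$. The optimality condition gives $\zeta^TS_P^{-1}\zeta\le M$, that is, $\zeta\zeta^T\preceq MS_P$, for $\zeta\in\hat P$.

With $Z_P=\operatorname{diag}(z_P,1)$, consider the function
$$\log\det\Big(\sum_P\omega_Pt_P^2Z_PS_PZ_P\Big)-2M\sum_P\omega_P\log t_P .$$
It is unchanged when all $t_P$ are multiplied by a common factor. On the set $\max_Pt_P=1$ it tends to infinity when some $t_P$ tends to $0$. So it has a minimizer, which we normalize by $\sum_P\omega_Pt_P=1$.

Choose $y_P\in P$, and set
$$\zeta_P=(y_P/z_P,1),\qquad\bar z=\sum_P\omega_Pt_Py_P,\qquad\Sigma=\sum_P\omega_PD_PS_PD_P .$$
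Then the identity in (i) holds. Stationarity in $t_P$ gives $\operatorname{Tr}(\Sigma^{-1}D_PS_PD_P)=M$, so $D_PS_PD_P\preceq M\Sigma$. This proves (ii).

Fix $i$ and let $X=\max_P(D_P)_{ii}$. Since $\zeta_P\ge\mathbf 1$, we have $\sum_P\omega_P(D_P)_{ii}\le1$. Hence $0.8X^2\le M\Sigma_{ii}\le1.6MX$, which completes (i).

The numbers $f^TD_PS_PD_Pf$ have weighted mean $\|f\|^2_\Sigma$ and are at most $M\|f\|^2_\Sigma$. So those that are at least $\frac12\|f\|^2_\Sigma$ have total weight at least $1/(2M)$. By the definition of $S_P$, each of these numbers is at most the square of the left side in (iii). $\square$

**4.2. The outcome of the inner iterations.** Let $z=z^{(1)}$ and $Y=Y(z)$. For $\tau\ge1$ put
$$Y_1=Y\cap B(\rho),\qquad Y_\tau=\tfrac{\tau+1}2Y_1-\tfrac{\tau-1}2Y_1,\qquad\tau_k=(\delta_1\cdots\delta_{k-1})^{-1/8}.$$
Thus $Y_\tau$ is a compact convex set containing $Y_1$, and $\tau_1=1$.

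**Proposition 4.2.** *For suitable absolute constants $\rho$ and $C_1$ the following holds. If $Y_{\tau_k}\cap B(\delta_k)\ne\emptyset$ for all $k=1,\dots,m$, then $z$ satisfies the stopping test.*

*Proof.* Let $W=w'(z)$ and $\nu=\max_{y\in Y_1}\|W(y-z)\|_*$. The constants $C$ below do not depend on $\rho$ or $C_1$.

*Step 1: the linearization is small on $Y_\tau$.* Let $y\in Y_1$ and $|u|\le2\rho$. Take $z'=y-u$ in (3.5). Then $z^2/z'\in B(5\rho)$, so by (3.6) the right side of (3.5) is at most $C\rho(\nu^2+\|Wu\|_*^2)$. The left side equals $F_z(y)^Tu-u^TF'(z)u$. By (3.3),
$$F_z(y)^Tu\le C(\rho\nu^2+\|Wu\|_*^2).$$
Replacing $u$ by $\pm\sqrt\rho\,u/\tau$ gives
$$\tau|F_z(y)^Tu|\le C\sqrt\rho\,(\tau^2\nu^2+\|Wu\|_*^2).$$
Since $F_z$ is affine, we conclude that, for $y\in Y_\tau$ and $|u|\le2\rho$,
$$|F_z(y)^Tu|\le C\sqrt\rho\,(\tau^2\nu^2+\|Wu\|_*^2),\qquad\|W(y-z)\|_*\le\tau\nu. \tag{4.3}$$

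*Step 2: a recursion.* Choose $y^{(k)}\in Y_{\tau_k}\cap B(\delta_k)$, and put $\ell_k=d(z^{(k)},z)$. By (3.7) and (4.3),
$$d(y^{(k)},z)\le2\tau_k\nu,\qquad\|W(y^{(k)}-z^{(k)})\|_*\le\tau_k\nu+2\ell_k .$$
The points $z^{(k+1)},z^{(k)},y^{(k)}$ lie in $B(\delta_k)$. So (4.2) and (3.8) give
$$F(z^{(k)})^T(z^{(k)}-y^{(k)})\le C\sqrt{\delta_k}\,(\tau_k^2\nu^2+\ell_k^2+\ell_{k+1}^2).$$
Likewise, (4.3) and (3.8), applied in $B(\rho)$, give
$$F(y^{(k)})^T(y^{(k)}-z^{(k)})\le C\sqrt\rho\,(\tau_k^2\nu^2+\ell_k^2).$$
By (3.3) and (3.6), the sum of the left sides is at least $\frac12d(z^{(k)},y^{(k)})^2$. Therefore
$$d(z^{(k)},y^{(k)})^2\le C\sqrt\rho\,(\tau_k^2\nu^2+\ell_k^2)+C\sqrt{\delta_k}\,\ell_{k+1}^2. \tag{4.4}$$

*Step 3: $\nu\le\delta_{\min}^{1/8}\,\ell_{m+1}$.* Suppose that this fails. Then $\nu>0$ and $\ell_{m+1}\le3\tau_{m+1}\nu$.

If $\ell_{k+1}\le3\tau_{k+1}\nu$, then $\sqrt{\delta_k}\,\ell_{k+1}^2\le9\rho^{1/4}\tau_k^2\nu^2$. For small $\rho$, (4.4) then yields
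$$d(z^{(k)},y^{(k)})\le\tfrac18(\tau_k\nu+\ell_k).$$
Together with $\ell_k\le d(z^{(k)},y^{(k)})+2\tau_k\nu$, this implies $\ell_k\le3\tau_k\nu$.

By induction we reach $k=1$, where $\ell_1=0$ and $\tau_1=1$. So $d(z,y^{(1)})\le\nu/8$, and $\|W(y^{(1)}-z)\|_*\le\nu/4$ by (3.7).

Now let $y\in Y_1$ and $u=y-y^{(1)}$, so that $\|Wu\|_*\le2\nu$. By (3.3), (3.6) and (4.3),
$$\tfrac12\|Wu\|_*^2\le(F_z(y)-F_z(y^{(1)}))^Tu\le C\sqrt\rho\,\nu^2 .$$
For small $\rho$ this gives $\|Wu\|_*\le\nu/4$. Hence $\nu\le\nu/2$, a contradiction. This fixes $\rho$.

*Step 4: termination.* By (3.3) and Proposition 3.2(ii), $\ell_{m+1}\le R^C$. The last $2N$ components of $w$ show that $\|Wu\|_*^2\ge\mu|u|^2/2$. So Step 3 gives
$$|y-z|\le R^C\delta_{\min}^{1/8}\qquad\text{for all }y\in Y_1 .$$
Since $z\in B(\rho/2)$, for large $C_1$ the nonempty set $Y_1$ lies in the interior of $B(\rho)$. As $Y$ is convex, $Y=Y_1$, and so $z^*\in Y_1$ by Lemma 3.4. Proposition 3.2(ii) now gives $|z_iF_i(z)|\le R^C\delta_{\min}^{1/8}$, which is at most $\mu$ for large $C_1$. $\square$

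When the algorithm does not stop, we obtain either a deep cut or a thin slab. For $y\in\mathbb R^{2N}$ write $\bar y=(y/\bar z,1)\in\mathbb R^M$.

**Lemma 4.3.** *If $z$ fails the stopping test, then there is $f\in\mathbb R^M$ with $\|f\|_1\le3$ that satisfies one of the following.*

*(a) $f^T\mathbf 1=\rho/2$, and $f^T\bar y\le0$ for all $y\in Y$.*

*(b) For some $k>k_0$ we have $\gamma:=f^T\mathbf 1\ge\delta_k$, and*
$$|f^T\bar y|\le\frac{12\gamma}{\rho\tau_k}\|\bar y\|_\infty\qquad\text{for all }y\in Y.$$

*Proof.* Call an affine function $\phi(y)=f^T\bar y$ *normalized* if $\sum_{i\le2N}|f_i|=1$. Its minimum on $B(\delta)$ is then $\phi(\bar z)-\delta$. If $Y\cap B(\rho/2)=\emptyset$, separating these two sets by a normalized function gives (a).

Otherwise let $y^0\in Y\cap B(\rho/2)$. By Proposition 4.2, $Y_{\tau_k}\cap B(\delta_k)=\emptyset$ for some $k$, and necessarily $k>k_0$. Take a normalized $\phi$ that is smaller on $Y_{\tau_k}$ than on $B(\delta_k)$. Choose its constant term so that $\phi(Y_1)=[-b,b]$ for some $b\ge0$. Then $\|f\|_1\le3$ and $\tau_kb\le\gamma-\delta_k$.

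For $y\in Y$ and $t=\rho/(6\|\bar y\|_\infty)$, the point $y^0+t(y-y^0)$ lies in $Y_1$. Hence $|\phi(y)|\le2b/t$, which gives (b). $\square$

**4.3. Decrease of $\Psi$ during an outer iteration.**

**Theorem 4.4.** *An outer iteration in which the stopping test fails multiplies $\Psi$ by at most $1-\rho/(36M)$.*

*Proof.* If $y\in P$ and $\zeta=(y/z_P,1)$, then $D_P\zeta=t_P\bar y$ and $\|D_P\zeta\|_\infty\le3M$. We consider the two cases of Lemma 4.3.

*Case (a).* By Lemma 4.1(i), the numbers $f^TD_P\zeta_P$ have weighted mean $\rho/2$ and are at most $9M$. So those that are at least $\rho/4$ have total weight at least $\rho/(36M)$. On $\hat P$, the function $f^TD_P\zeta$ varies by at most $6M\kappa<\rho/4$. Therefore all the corresponding sets $P$ miss $Y$ and are discarded.

*Case (b).* Let $\xi=\min\{\delta_{k-1},\delta_*\}$. By the choice of the radii,
$$\delta_k\le\xi,\qquad\tau_k\ge\xi^{-1/8},$$
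and $\Sigma$ has no eigenvalue in $(\delta_k^4,\xi^4)$.

Write $f=f'+f''$, where $f''$ is the projection of $f$ onto the eigenspaces of $\Sigma$ with eigenvalues at most $\delta_k^4$. Then $\|f''\|_\Sigma\le3\delta_k^2\le3\gamma\xi$. Also $\|f\|_\Sigma\ge\gamma/M$, by Lemma 4.1(i) and (ii). Hence
$$\|f'\|_\Sigma\ge\frac\gamma{2M},\qquad\|f'\|\le\xi^{-2}\|f'\|_\Sigma .$$
Put $f_P=D_Pf'/\|f'\|_\Sigma$. Then $\|f_P\|\le2M\xi^{-2}\le\xi^{-3}$.

Apply Lemma 4.1(iii) to $f'$, and use $\eta_J\le\xi^4$. We find that the sets $P$ with
$$\max_{\zeta\in\hat P}|f_P^T\zeta|\ge\tfrac12 \tag{4.5}$$
have total weight at least $1/(2M)$.

On the other hand, let $y\in P\cap Y$ and $\zeta=(y/z_P,1)$. Lemma 4.3(b), together with Lemma 4.1(ii) for $f''$, gives
$$|f_P^T\zeta|\le\frac{2M}\gamma\Big(\frac{36M\gamma}\rho\,\xi^{1/8}+3M\gamma\xi\Big)\le\frac{74M^2}\rho\,\xi^{1/8}. \tag{4.6}$$

Choose $j\in\{1,\dots,J\}$ with $\xi^8\le\eta_j\le\xi^4$. For a set $P$ satisfying (4.5), consider the body
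$$\mathcal K=\operatorname{conv}(\hat P\cup-\hat P)+\eta_j\mathbb B .$$
By (4.6), the body that replaces it after the cut lies in $\mathcal K\cap\{|f_P^T\zeta|\le b\}$, where $b=75M^2\xi^{1/8}/\rho$.

By Brunn's theorem, the central section of $\mathcal K$ orthogonal to $f_P$ is the largest of the sections parallel to it. By (4.5), $\mathcal K$ contains a double cone over this section whose apexes satisfy $|f_P^T\zeta|\ge\frac12$. So the volume is multiplied by at most
$$2Mb=150M^3\xi^{1/8}/\rho\le\xi^{1/16}.$$
Since $2^j\le8\log(1/\xi)$, the value $\Phi(P)$ decreases by at least $1/128$, unless $P$ is discarded. Thus $\Psi$ loses at least the fraction $(1-\exp(-1/128))/(2M)\ge\rho/(36M)$. $\square$

**4.4. Iteration bound.**

**Theorem 4.5.** *Let $0<\epsilon\le1$, and let the eigenvalues of the scaled strictly feasible start lie in $[1/\chi,\chi]$. For all $n_1,\dots,n_N$ and all $L$, the algorithm outputs an $\epsilon$-solution after solving at most*
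$$CN^4\log\Big(N\log\frac{12N^2\chi^3}\epsilon\Big)$$
*Newton systems, all with matrices of the form $H=\operatorname{diag}(h_jI)$.*

*Proof.* By Proposition 3.2(ii) and Lemma 3.4, some set in $\mathcal P$ always contains $z^*$. So $\Psi\ge1$ throughout.

The initial family has at most $(C\kappa^{-1}\log R)^{2N}$ members, and $J=O(\log\log R)$. By (4.1), initially $\log\Psi=O(N\log(N\log R))$. Theorem 4.4 therefore bounds the number of outer iterations by $O(N^2\log(N\log R))$.

Each outer iteration makes $m+1=O(N)$ evaluations, and each evaluation solves at most $2N+1$ systems. The output is an $\epsilon$-solution by Proposition 3.2(iii). $\square$

**Theorem 4.6.** *If $N\ge2$ and $\log\frac1\epsilon\ge3^{10}N^2$, then*
$$\frac N7\log\log\frac1\epsilon\ \le\ Q(N,\epsilon)\ \le\ CN^4\log\log\frac1\epsilon .$$

*Proof.* The upper bound is Theorem 4.5 with $\chi=1$.

For the lower bound, let $\Lambda=\log\frac1\epsilon$, and apply Theorem 2.3 with $k=\lfloor\log_3(\Lambda/N)\rfloor-2$. We have
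$$k-2\ge\log_3(\Lambda/N)-5\ge\tfrac12\log_3\Lambda,\qquad\lfloor N/2\rfloor\ge N/3,\qquad6\log3<7 .$$
These three inequalities give the claim. $\square$
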